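\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Gd}{\mathcal{G}}
\newcommand{\reach}{\mathcal{R}}
\newcommand{\done}{\hfill$\blacksquare$}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sgn}{Sgn}

\begin{document}

\begin{frontmatter}

\title{Sharp H\"older Exponents for Solutions and the Optimal Cost of
Well-Posed Piecewise Affine Hybrid Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For hybrid systems in $\R^n$ with piecewise affine data, we determine how far
the continuity results of Alt{\i}n and Sanfelice for the optimal cost can be
strengthened. The flow map is single-valued and continuous, and the jump map may
be set-valued, with values in the union of the flow and jump sets. We show that
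if such a system is nominally inner well-posed at every point, then each
solution with perturbations of size $\delta$ is tracked by an exact solution,
with an error of order $\delta^{1/n^j}$ at the $j$-th jump. No transversality is
assumed. Consequently, for a locally Lipschitz cost without terminal
constraints, the optimal cost with $J$ jumps is H\"older continuous with
exponent $1/n^J$ near any horizon at which all optimal solutions have finished
jumping and can keep flowing. At arbitrary horizons, approximation by time
windows of radius $\varepsilon$ tolerates errors of order
$\varepsilon^{n^{J+1}}$. For each $n\geq2$, one affine system on the unit cube,
with unique solutions and a dwell time, shows that these exponents are sharp for
all $J\geq 1$. With a curved flow set or a relay in the flow map, H\"older
continuity can fail for every exponent.
\end{abstract}

\end{frontmatter}

\section{Introduction}
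\label{sec:intro}

Hybrid dynamical systems combine continuous evolution with instantaneous
transitions, and they model impacts, resets, and logic-based
control~\cite{book}. Their trajectories are rarely computed exactly. An error in
the state shifts the next jump, and the shift produces a new error in the state.
The reliability of a computed optimal cost depends on how these errors
accumulate.

The qualitative theory is well developed. Mild conditions on the data ensure
that limits of perturbed solutions are solutions~\cite{book}, a property now
called outer well-posedness. Conditions for approximating a given solution from
nearby initial conditions appear in~\cite{lygeros,cai}, and this second property
is studied systematically in~\cite{reach} as inner well-posedness.
In~\cite{source}, Alt{\i}n and Sanfelice combine the two. They prove that the
finite horizon optimal cost is continuous when the horizon avoids jump and
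terminal times in a suitable sense~\cite[Theorem~13 and Corollary~14]{source}.
For other horizons, they recover the cost as a limit by letting the terminal
time vary in a window of radius $\varepsilon$, provided that the initial error
is at most $\alpha(\varepsilon)$ for some class-$\mathcal K$ function
$\alpha$~\cite[Theorems~17 and~18]{source}. These results give no modulus of
continuity and no estimate of $\alpha$.

Rates are available under further hypotheses. H\"older continuity of a
discounted value function is proved in~\cite{dharmatti} when flows meet the jump
sets transversally. Convergence rates for simulation are given in~\cite{burden}
under conditions on the solution being simulated. Without transversality, a
grazing impact is known to produce a square-root singularity~\cite{nordmark}. To
our knowledge, the rate implied by well-posedness itself has not been
determined, even for affine dynamics on polyhedra. There is a static precedent:
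a set-valued mapping whose graph is a finite union of polyhedra is Lipschitz if
it is inner semicontinuous and has a convex domain;
see~\cite{gowda,robinson}. That result does not apply here, because the map from
one jump to the next involves the flow and is generally not polyhedral.

\subsection{Problem Formulation and Contributions}

We work with hybrid inclusions
\begin{equation}
\HS\left\{
\begin{aligned}
\dot x&\in F(x)& x&\in C\\
x^+&\in G(x)& x&\in D
\end{aligned}\right.
\label{eq:H}
\end{equation}
in $\R^n$, and write $X:=C\cup D$. A \emph{polyhedron} is an intersection of
finitely many closed half-spaces.

\begin{defn}[Piecewise Affine Systems]
\label{def:pwa}
The system $\HS$ is \emph{piecewise affine} if the following hold.
\begin{enumerate}
\item[(P1)] The set $C$ and the graph
$\Gamma:=\{(x,y):x\in D,\ y\in G(x)\}$ are finite unions of polyhedra. For each
$x\in D$, the set $G(x)$ is a nonempty bounded subset of $X$.
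\item[(P2)] $F(x)=\{f(x)\}$ on $C$, where $f:\R^n\to\R^n$ is continuous and is
affine on each of finitely many polyhedra covering $\R^n$.
\end{enumerate}
\end{defn}

Control enters through the choice of when to jump, where $C$ and $D$ overlap,
and through the choice of a point in $G(x)$. The thermostat and the controlled
bouncing ball of~\cite{source}, without the state that records the running cost,
are of this form.

Let $\HS^\delta$ be $\HS$ with all of its data inflated by $\delta\geq0$; see
Section~\ref{sec:wp}. Given a locally Lipschitz cost function $\J$, define
\begin{equation}
h_\delta(\xi,T,J):=\inf_x\ \J(\xi,(T,J),x(T,J)).
\label{eq:h}
\end{equation}
The infimum is over solutions $x$ of $\HS^\delta$ from $\xi$ with terminal time
$(T,J)$. Then $h:=h_0$ is the optimal cost of the fixed-time problem without
terminal constraints in~\cite[Section~4.2]{source}. Throughout,
\[
\theta_j:=n^{-j}.
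\]
For piecewise affine systems that are nominally inner well-posed at every point,
we establish the following:
\begin{enumerate}
\item over bounded horizons, solutions of $\HS^\delta$ are tracked by solutions
of $\HS$, with error $O(\delta^{\theta_j})$ at the $j$-th jump
(Theorem~\ref{thm:track});
\item the optimal cost is H\"older continuous with exponent $\theta_J$ near
$(x_0,T,J)$, and $h-h_\delta=O(\delta^{\theta_J})$ there, if the problem is
feasible and all optimal solutions finish jumping before $T$ and can flow past
$T$ (Theorem~\ref{thm:cost});
\item at every horizon, one can take
$\alpha(\varepsilon)=c\,\varepsilon^{n^{J+1}}$ (Theorem~\ref{thm:window});
\item for every $n\geq2$ and $J\geq1$, none of these exponents can be improved
(Theorem~\ref{thm:sharp}).
\end{enumerate}
Thus the worst exponent depends only on the dimension and the number of jumps,
and not on the number of affine pieces. For a fixed system and fixed $J$,
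accuracy $\varepsilon$ in item~(2) is ensured by
$n^J\log_2(1/\varepsilon)+O(1)$ bits of the initial condition, and the system of
item~(4) needs that many. The continuity results of~\cite{source} assume
well-posedness only at the initial condition. Our upper bounds use it at every
point, which is what the sufficient conditions in~\cite[Theorem~23]{source}
provide.

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} fixes notation and collects facts about polyhedra.
Section~\ref{sec:wp} recalls what is needed about well-posedness.
Section~\ref{sec:main} proves the H\"older estimates, and
Section~\ref{sec:window} treats time windows. Section~\ref{sec:ex} contains the
matching lower bounds and two examples on the role of (P1) and (P2).

\section{Preliminaries}
\label{sec:prelim}

The Euclidean norm is $|\cdot|$, the closed unit ball is $\B$, and
$\N=\{0,1,\dots\}$.

\subsection{Solutions and Reachable Sets}

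Solutions are understood as in~\cite[Definition~2.6]{book}. All flow and jump
sets in this paper are closed. A solution $x$ with \emph{terminal time} $(T,J)$
then starts in $X$ and has domain $\bigcup_{j=0}^J[t_j,t_{j+1}]\times\{j\}$,
where $0=t_0\leq\dots\leq t_{J+1}=T$. On each interval of positive length,
$x(\cdot,j)$ is absolutely continuous, stays in $C$, and satisfies
$\dot x\in F(x)$ almost everywhere. For $1\leq j\leq J$, we have
$(x(t_j,j-1),x(t_j,j))\in\Gamma$. The corresponding times of a solution $x'$ are
written $t_j'$.

For $I\subset[0,\infty)$, the reachable set $\reach_\delta(\xi,I,J)$ consists of
the terminal points of solutions of $\HS^\delta$ from $\xi$ with terminal time
in $I\times\{J\}$. We put $\reach:=\reach_0$ and write $T$ for $I=\{T\}$.

For a piecewise affine system, $f$ has a global Lipschitz constant $\Lambda$.
Let $\phi(t,p)$ be its flow. A \emph{trajectory} is a solution of
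$\dot z=f(z)$, whether or not it stays in $C$. The admissible flow durations
from $p\in X$ form the interval
\[
\Theta(p):=\{0\}\cup\{t>0:\phi([0,t],p)\subset C\}.
\]
Since $C$ and $X$ are closed, $\Theta$ has a closed graph.

\subsection{Cells, Guards, and Error Bounds}

Write $C=\bigcup_iC_i$, $\Gamma=\bigcup_{k=1}^m\Gamma_k$, and
$\R^n=\bigcup_{\sigma=1}^\ell P_\sigma$ as unions of polyhedra, with $f$ equal
to an affine map $f_\sigma$ on $P_\sigma$. The projections $D_k$ of the
$\Gamma_k$ onto the first factor are polyhedra with union $D$. We call $C_i$,
$D_k$, and $P_\sigma$ \emph{cells}. Fix a finite set $\Gd$ of affine functions,
called \emph{guards}, such that each cell is defined by inequalities $g\geq0$
with $g\in\Gd$. The \emph{sign pattern} of $p$ is
$(\operatorname{sgn}g(p))_{g\in\Gd}$. Points with the same sign pattern lie in
the same cells. For affine $g$, let $L_\sigma g:=\nabla g\cdot f_\sigma$, which
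is again affine.

Hoffman's bound~\cite{hoffman} states that the distance from $z$ to a nonempty
set $\{p:Ap\leq b\}$ is at most a constant, depending only on $A$, times
$|(Az-b)_+|$. By Farkas' lemma, an inconsistent system of linear inequalities
remains inconsistent when it is slightly relaxed. Hence there are $\kappa\geq1$
and $\bar a>0$ with the following properties.
\begin{enumerate}
\item[(H1)] If $z$ is within distance $a\leq\bar a$ of two cells, then these
cells have a common point within $\kappa a$ of $z$.
\item[(H2)] If $(p,y)\in\Gamma_k$ and $p'\in D_k$, then $(p',y')\in\Gamma_k$ for
some $y'$ with $|y'-y|\leq\kappa|p'-p|$.
\end{enumerate}
By (H2) and (P1), $G$ is bounded on bounded subsets of $D$.

\section{Background on Well-Posed Hybrid Systems}
\label{sec:wp}

\subsection{Perturbations and Outer Well-Posedness}

The system $\HS^\delta$ is the $\rho$-perturbation
of~\cite[Definition~6.27]{book} with $\rho\equiv\delta$. Its flow and jump sets
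are $C+\delta\B$ and $D+\delta\B$, and its flow and jump maps are
\begin{align*}
x&\mapsto\overline{\operatorname{con}}\,F((x+\delta\B)\cap C)+\delta\B,\\
x&\mapsto G((x+\delta\B)\cap D)+\delta\B.
\end{align*}
Its set of solutions grows with $\delta$, so $h_\delta\leq h$.

If $\HS$ is piecewise affine, flows of $\HS^\delta$ satisfy
\begin{equation}
|\dot x-f(x)|\leq(\Lambda+1)\delta,
\label{eq:defect}
\end{equation}
and each jump $(x,x^+)$ is within $2\delta$ of $\Gamma$. Solutions from a
compact set, with $\delta\leq1$, are therefore uniformly bounded over bounded
hybrid horizons. We use outer well-posedness in the following form.
\begin{enumerate}
\item[(O)] Let $x_i$ solve $\HS^{\delta_i}$ with terminal time $(T_i,J)$, where
$(\delta_i,x_i(0,0),T_i)\to(0,x_0,T)$. Along a subsequence, the jump times and
terminal points converge to those of a solution of $\HS$ from $x_0$ with
terminal time $(T,J)$.
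\end{enumerate}
To see this, choose a subsequence along which the jump times and post-jump
states converge. By~\eqref{eq:defect} and Gr\"onwall's inequality, the flow arcs
converge to trajectories. The limit is a solution because $C$, $X$, and $\Gamma$
are closed. In particular, $h(x_0,T,J)$ is attained when it is finite.

\subsection{Nominal Inner Well-Posedness}

Nominal inner well-posedness is defined in~\cite[Definition~3]{source}. Here it
is always meant at every point. Our upper bounds use only this part of the
definition: if $x$ is a solution with compact domain and $\xi_i\to x(0,0)$ in
$X$, then there are solutions $x_i$ from $\xi_i$ whose graphs converge, as sets,
to the graph of $x$.

For a piecewise affine system this has two consequences. Let $t\in\Theta(p)$ and
$p_i\to p$ in $X$.
\begin{enumerate}
\item[(I1)] There are $s_i\in\Theta(p_i)$ with $s_i\to t$.
\item[(I2)] If $(\phi(t,p),y)\in\Gamma$, then for large $i$ there are
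$s_i\in\Theta(p_i)$ and $y_i$ with $(\phi(s_i,p_i),y_i)\in\Gamma$ and
$(s_i,y_i)\to(t,y)$.
\end{enumerate}
For (I1), approximate the solution that flows from $p$ for time $t$. For (I2),
append the jump to $y$. The domains of the approximating solutions contain
points $(s_i',0)$ and $(s_i'',1)$ with $s_i',s_i''\to t$ and
$x_i(s_i'',1)\to y$. Their first jump times $s_i\in[s_i',s_i'']$ tend to $t$,
and $y_i:=x_i(s_i,1)=\phi(s_i-s_i'',x_i(s_i'',1))$ tends to $y$.

Well-posedness of our examples follows from a known criterion.

\begin{prop}[{\cite[Theorem~4, Proposition~8]{reach}}]
\label{prop:wp}
Let $C$ and $D$ be closed. Let $F$ and $G$ be outer semicontinuous, locally
bounded, and nonempty-valued on $C$ and $D$, respectively, with $F$
convex-valued. Then $\HS$ is outer well-posed. If the maximal solution from each
point of $X$ is also unique and complete (has unbounded domain), then $\HS$ is
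nominally inner well-posed.
\end{prop}

\section{H\"older Dependence of Solutions and the Optimal Cost}
\label{sec:main}

In this section, $\HS$ is piecewise affine and nominally inner well-posed. The
argument has two parts. First, on every time interval of length $r$, a
trajectory passes through the center of a ball of radius $c\,r^n$ in which flows
can neither stop nor enter the jump set for the first time. Second, we deform an
approximate solution into an exact one. Well-posedness lets us follow the jump
time during the deformation, and two such balls confine it to an interval of
length $O(r)$.

\subsection{Steady Points}

Call $w\in\R^n$ \emph{steady} if $\phi(t,w)$ has the sign pattern of $w$ for all
$t$ near zero. Guards may vanish at a steady point. Define the open neighborhood
\[
U(w):=\{p:g(p)g(w)>0\ \ \forall g\in\Gd\text{ with }g(w)\neq0\}.
\]
Every cell that meets $U(w)$ contains $w$, since a guard that is negative at $w$
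is negative on all of $U(w)$.

The next estimate handles switching between the pieces of $f$. It serves a
purpose similar to the uniform switching bounds of Shen~\cite{shen}, and is
proved directly in Appendix~\ref{app}.

\begin{lem}
\label{lem:deriv}
Let $K$ be compact and $\mathcal A$ a finite set of affine functions. There is
$b>0$ such that every trajectory $z:I\to K$ on a compact interval of length
$r\in(0,1]$ has a point $\zeta=z(t)$ with
\[
r|\nabla g\cdot f(\zeta)|\leq b\,(|g(\zeta)|+r^{n+1})
\qquad\forall g\in\mathcal A.
\]
\end{lem}

\begin{lem}
\label{lem:steady}
For every compact $K$, there are $c_0,r_0\in(0,1]$ with the following property.
For each trajectory $z:I\to K$ on a compact interval of length $r\in(0,r_0]$,
there are $t\in I$ and a steady point $w$ such that
\[
|w-z(t)|\leq r,\qquad z(t)+c_0r^n\B\subset U(w).
\]
\end{lem}

\begin{pf}
Apply Lemma~\ref{lem:deriv} to all functions $L_\sigma^kg$ with $g\in\Gd$ and
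$0\leq k\leq n$, obtaining $\zeta=z(t)$. Fix $\sigma$ with $\zeta\in P_\sigma$
and write $L=L_\sigma$. Iterating the estimate gives a constant $b'$ such that
\begin{equation}
r^k|L^kg(\zeta)|\leq b'(|g(\zeta)|+r^{n+1})
\label{eq:iter}
\end{equation}
for $g\in\Gd$ and $0\leq k\leq n$.

Let $N_g:=\{p:L^kg(p)=0\ \forall k\geq0\}$. By analyticity, this is the set of
points whose $f_\sigma$-trajectory lies in $\{g=0\}$. It is empty or an affine
subspace invariant under the flow of $f_\sigma$. Let $\mathcal W$ consist of
$\R^n$ and all nonempty intersections of sets $N_g$. Among the $W\in\mathcal W$
with
\[
\dist(\zeta,W)\leq r^{1+\dim W},
\]
which include $\R^n$, choose one of least dimension $e$. Let $w\in W$ be nearest
to $\zeta$, so that $|w-\zeta|\leq r^{e+1}\leq r$. Below, $c>0$ may decrease
from line to line and $r_0$ is taken small. Both can be chosen uniformly,
because there are finitely many triples $(\sigma,W,g)$.

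Consider a guard $g$ with $W\not\subset N_g$. Put $W':=W\cap N_g$ and
$e':=\dim W'<e$, with $\dim\varnothing=-1$. The sets
\[
W_k:=\{p\in W:L^ig(p)=0\text{ for }0\leq i<k\}
\]
decrease from $W_0=W$ and contain $W'$. If $W_k=W_{k+1}$, then $f_\sigma$ is
tangent to $W_k$ and $g$ vanishes on $W_k$, so $W_k=W'$. Thus the dimension
drops at each step until $W'$ is reached, and $W_{e-e'}=W'$. We claim that
\begin{equation}
\max_{0\leq k<e-e'}|L^kg(w)|\geq c\,r^{e'+1}.
\label{eq:obs}
\end{equation}
If $W'$ is empty, a linear combination of these affine functions equals one on
$W$, and \eqref{eq:obs} follows. Otherwise, the left side is at least
$c\dist(w,W')$. Minimality of $e$ gives $\dist(w,W')\geq r^{e'+1}-r^{e+1}$,
which again proves~\eqref{eq:obs}.

Since $|w-\zeta|\leq r\cdot r^{e'+1}$, inequality~\eqref{eq:obs} also holds at
$\zeta$, with a smaller $c$. Combining it with~\eqref{eq:iter} and
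$k\leq e-e'-1\leq n$ gives $|g(\zeta)|+r^{n+1}\geq c\,r^e$. As $e\leq n$, we
conclude that
\[
|g(\zeta)|\geq c\,r^e.
\]
Hence, for a suitable $c_0$, every guard with $W\not\subset N_g$ has a constant
nonzero sign on $\zeta+c_0r^e\B$. This ball contains $\zeta+c_0r^n\B$, and it
contains $w$ if $r_0\leq c_0$. All other guards vanish along the
$f_\sigma$-trajectory through $w$. It follows that
$\zeta+c_0r^n\B\subset U(w)$, and therefore $w\in P_\sigma$. The
$f_\sigma$-trajectory through $w$ keeps its sign pattern for small times. It
thus stays in $P_\sigma$ and agrees with $\phi(\cdot,w)$ for those times, so $w$
is steady.\done
\end{pf}

A \emph{target} is a union of some of the cells $C_i$ and $D_k$. A target $Y$ is
\emph{persistent on} a set $O$ if the following holds: whenever $t\in\Theta(p)$,
$\phi(t,p)\in Y\cap O$, and $p_i\to p$ in $X$, there are $s_i\in\Theta(p_i)$
with $s_i\to t$ and $\phi(s_i,p_i)\in Y$ for large $i$. By (I1), $X$ is
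persistent on $\R^n$.

\begin{lem}
\label{lem:barrier}
Let $w$ be steady.
\begin{enumerate}
\item[(a)] If $p\in C\cap U(w)$, then $\Theta(p)\neq\{0\}$.
\item[(b)] If a target $Y$ is persistent on $\{w\}$ and meets $U(w)$, then
$X\cap U(w)\subset Y$.
\end{enumerate}
\end{lem}

\begin{pf}
Let $p\in U(w)$ and $p_\lambda:=(1-\lambda)w+\lambda p$ for $\lambda\in(0,1]$.
Choose $\varepsilon>0$ such that, for $t\in[0,\varepsilon]$, the point
$\phi(t,w)$ has the sign pattern of $w$ and $\phi(t,p)\in U(w)$. For each such
$t$, a cell $P_\sigma$ containing $\phi(t,p)$ also contains $\phi(t,w)$, so $f$
is affine on the segment between them. Uniqueness of trajectories gives
\[
\phi(t,p_\lambda)=(1-\lambda)\phi(t,w)+\lambda\phi(t,p).
\]
Therefore $\phi(t,p_\lambda)$ and $\phi(t,p)$ have the same sign pattern for all
$t\in[0,\varepsilon]$ and $\lambda\in(0,1]$.

In case (a), $w\in C$ and $\varepsilon\in\Theta(w)$. Since $p_\lambda\in C$ and
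$p_\lambda\to w$, (I1) gives $\varepsilon/2\in\Theta(p_\lambda)$ for some
$\lambda$. Equality of sign patterns yields $\varepsilon/2\in\Theta(p)$.

In case (b), $w\in Y$. If $p\in X\cap U(w)$, then $p_{1/i}\in X$, and
persistence gives $s_i\to0$ with $\phi(s_i,p_{1/i})\in Y$. Hence
$\phi(s_i,p)\in Y$ for large $i$. Since $Y$ is closed, $p\in Y$.\done
\end{pf}

\subsection{One Interval of Flow and One Jump}

Given $\xi\in X$, let $z:=\phi(\cdot,\xi)$. Call $\bar t\geq0$
\emph{$\delta$-admissible} for $\xi$ if either $\bar t=0$ or
$\dist(z(t),C)\leq\delta$ for all $t\in[0,\bar t]$.

\begin{lem}
\label{lem:hit}
Given a compact set $K_0$ and $\tau\geq0$, there are $c_1,r_1\in(0,1]$ and
$M_1\geq1$ with the following property. Let $r\in(0,r_1]$ and
$0<\delta\leq c_1r^n$, and let $\bar t\leq\tau$ be $\delta$-admissible for
$\xi\in X\cap K_0$. Suppose that a target $Y$ is persistent on
$O:=z(\bar t)+M_1r\B$ and that $\dist(z(\bar t),Y)\leq\delta$. Then some
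$t\in\Theta(\xi)$ satisfies $|t-\bar t|\leq2r$ and $z(t)\in Y\cap O$.
\end{lem}

\begin{pf}
Take $c_0,r_0$ from Lemma~\ref{lem:steady} for $K:=\phi([0,\tau+2]\times K_0)$.
Put $r_1:=r_0$ and $M_1:=1+2\max_K|f|$. Choose $c_1\leq\bar a/2$ with
$(2\kappa+1)\exp(\Lambda(\tau+2))\,c_1\leq c_0$.

\emph{Step 1: a path from the initial condition to the target.} Choose
$0=s_0<\dots<s_q=\bar t$ such that each $z([s_{l-1},s_l])$ has diameter at most
$\delta$, with $q=0$ if $\bar t=0$. Choose cells $Q_0\subset X$ containing
$\xi$, $Q_l\subset C$ within $\delta$ of $z(s_l)$ for $1\leq l\leq q$, and
$Q_{q+1}\subset Y$ within $\delta$ of $z(\bar t)$. For $0\leq l\leq q$, the
point $z(s_l)$ is within $2\delta$ of both $Q_l$ and $Q_{l+1}$. By (H1), there
is $p_l\in Q_l\cap Q_{l+1}$ with $|p_l-z(s_l)|\leq2\kappa\delta$.

Let $(s(\lambda),p(\lambda))$, $\lambda\in[0,1]$, be the polygonal path through
$(0,\xi),(s_0,p_0),\dots,(s_q,p_q)$. Since cells are convex, $p(\lambda)\in X$,
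and $p(\lambda)\in C$ whenever $s(\lambda)>0$. Also,
$|p(\lambda)-z(s(\lambda))|\leq(2\kappa+1)\delta$. Hence
$z_\lambda(t):=\phi(t-s(\lambda),p(\lambda))$ satisfies
\begin{equation}
|z_\lambda(t)-z(t)|\leq c_0r^n\qquad\forall t\in[s(\lambda),\tau+2].
\label{eq:tube}
\end{equation}

\emph{Step 2: two barriers.} Lemma~\ref{lem:steady}, applied to $z$ on
$[\bar t+r,\bar t+2r]$, gives a time $t_+$ and a steady point $w_+$. If
$\bar t>2r$, apply it also on $[\bar t-2r,\bar t-r]$ to obtain $t_->0$ and
$w_-$. Otherwise, put $t_-:=-1$. The steady points lie in $O$. Define
\begin{multline*}
S(\lambda):=\{t\in[t_-,t_+]:\\
t-s(\lambda)\in\Theta(p(\lambda)),\ z_\lambda(t)\in Y\}.
\end{multline*}
Each $t\in S(\lambda)$ is nonnegative, so $|t-\bar t|\leq2r$, and
$z_\lambda(t)\in O$ by~\eqref{eq:tube}.

We claim that a nonempty $S(\lambda)$ meets $(t_-,t_+)$. Suppose that
$t_+\in S(\lambda)$. By~\eqref{eq:tube}, $z_\lambda(t_+)\in Y\cap U(w_+)$. Since
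$t_+>s(\lambda)$, we have $z_\lambda(t)\in C\cap U(w_+)$ for $t$ slightly below
$t_+$. These times belong to $S(\lambda)$ by Lemma~\ref{lem:barrier}(b). Suppose
instead that $t_-\in S(\lambda)$. Then $t_->0$ and
$z_\lambda(t_-)\in Y\cap U(w_-)$. This point lies in $C$, because either
$t_->s(\lambda)$ or $s(\lambda)=t_->0$. By Lemma~\ref{lem:barrier}(a), the flow
continues in $C\cap U(w_-)$ for a positive time. By part (b), times slightly
above $t_-$ belong to $S(\lambda)$. This proves the claim.

\emph{Step 3: continuation.} Let $E:=\{\lambda:S(\lambda)\neq\varnothing\}$.
Then $1\in E$, since $\bar t\in S(1)$. The set $E$ is closed, because $Y$ and
the graph of $\Theta$ are closed. It is open in $[0,1]$ by persistence of $Y$,
applied at a time in $S(\lambda)\cap(t_-,t_+)$. Thus $0\in E$, and any
$t\in S(0)$ has the required properties.\done
\end{pf}

Nominal inner well-posedness does not force $G$ to be inner semicontinuous. To
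control the state after the jump, we must therefore choose the target with some
care.

\begin{prop}
\label{prop:step}
Given a compact set $K_0$ and $\tau\geq0$, there are $M_2,\delta_2>0$ such that
the following hold whenever $\delta\in(0,\delta_2]$ and $\bar t\leq\tau$ is
$\delta$-admissible for $\xi\in X\cap K_0$.
\begin{enumerate}
\item[(a)] Some $t\in\Theta(\xi)$ satisfies $|t-\bar t|\leq M_2\delta^{1/n}$.
\item[(b)] If $(z(\bar t),\bar y)$ is within $\delta$ of $\Gamma$, there are
$t\in\Theta(\xi)$ and $y$ with $(z(t),y)\in\Gamma$ and
\[
|t-\bar t|+|y-\bar y|\leq M_2\delta^{1/n}.
\]
\end{enumerate}
\end{prop}

\begin{pf}
Put $\bar r:=(\delta/c_1)^{1/n}$. Part (a) is Lemma~\ref{lem:hit} with $Y=X$ and
$r=\bar r$.

For (b), let $\omega:=(z(\bar t),\bar y)$, $d_k:=\dist(\omega,\Gamma_k)$, and
$\beta:=(\kappa+1)(M_1+1)+1$. There are only $m$ numbers $d_k$. So for some
$r\in\{\bar r,\beta\bar r,\dots,\beta^m\bar r\}$, none of them lies in
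$(r,\beta r]$. For small $\delta_2$, we have $r\leq r_1$. Let
\[
Y:=\bigcup_{k:\,d_k\leq r}D_k,\qquad O:=z(\bar t)+M_1r\B.
\]
Since $\min_kd_k\leq\delta\leq r$, we have $\dist(z(\bar t),Y)\leq\delta$.

Let $u\in Y\cap O$, say $u\in D_k$ with $d_k\leq r$. Take
$(u',y')\in\Gamma_k$ within $r$ of $\omega$. Then $|u-u'|\leq(M_1+1)r$, and (H2)
gives $y$ with $(u,y)\in\Gamma_k$ and
\begin{equation}
|(u,y)-\omega|\leq M_1r+r+\kappa(M_1+1)r<\beta r.
\label{eq:gap}
\end{equation}
If $u=\phi(t,p)$ with $t\in\Theta(p)$, and $p_i\to p$ in $X$, then (I2) gives
jumps $(\phi(s_i,p_i),y_i)\in\Gamma_{k_i}$ converging to $(u,y)$.
By~\eqref{eq:gap}, $d_{k_i}<\beta r$ for large $i$, and hence $d_{k_i}\leq r$.
Thus $\phi(s_i,p_i)\in Y$, which shows that $Y$ is persistent on $O$.

Lemma~\ref{lem:hit} now gives $t\in\Theta(\xi)$ with $|t-\bar t|\leq2r$ and
$z(t)\in Y\cap O$. Choosing $y$ as in~\eqref{eq:gap} for $u=z(t)$ yields
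$|t-\bar t|+|y-\bar y|\leq(2+\beta)\beta^m\bar r$.\done
\end{pf}

\subsection{Dependence of Solutions}

\begin{thm}[Tracking of Perturbed Solutions]
\label{thm:track}
Let $\HS$ be piecewise affine and nominally inner well-posed. Given a compact
set $K$, $\tau\geq0$, and $J\in\N$, there are $M>0$ and $\delta_0\in(0,1]$ with
the following property. Let $\delta\in(0,\delta_0]$, and let $x'$ be a solution
of $\HS^\delta$ from $K$ with terminal time $(T,J)$, $T\leq\tau$. From every
$\xi\in X$ with $|\xi-x'(0,0)|\leq\delta$, there is a solution $x$ of $\HS$ with
compact domain and $J$ jumps such that, for $0\leq j\leq J$,
\begin{align}
|t_{j+1}-t'_{j+1}|&\leq M\delta^{\theta_{j+1}},\label{eq:time}\\
|x(t,j)-x'(t',j)|&\leq M(\delta^{\theta_j}+|t-t'|)\label{eq:state}
\end{align}
whenever $(t,j)$ and $(t',j)$ lie in the respective domains.
Estimate~\eqref{eq:state} remains valid for any prolongation of $x$ by flow for
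at most one unit of time.
\end{thm}

\begin{pf}
Let $K_0$ be a compact set containing the values, for $t\leq\tau+2$ and
$j\leq J$, of all solutions of $\HS^1$ from $K+\B$. Implied constants depend
only on $\HS$, $K$, $\tau$, and $J$, and $\delta_0$ is taken small.

Suppose that $x$ has been constructed up to $(t_j,j)$, with
$\xi_j:=x(t_j,j)\in X$ and
\begin{equation}
|t_j-t'_j|+|\xi_j-x'(t'_j,j)|=O(\delta^{\theta_j}).
\label{eq:ind}
\end{equation}
This holds for $j=0$. Since $t_j\leq\tau+1$, we have $\xi_j\in K_0$. Put
$z:=\phi(\cdot,\xi_j)$ and $\bar t:=t'_{j+1}-t'_j$. By~\eqref{eq:defect} and
Gr\"onwall's inequality,
\begin{equation}
\max_{0\leq s\leq\bar t}|z(s)-x'(t'_j+s,j)|=O(\delta^{\theta_j}).
\label{eq:gron}
\end{equation}
Hence, for a fixed multiple $\tilde\delta$ of $\delta^{\theta_j}$, the time
$\bar t$ is $\tilde\delta$-admissible for $\xi_j$ and, if $j<J$, the pair
$(z(\bar t),x'(t'_{j+1},j+1))$ is within $\tilde\delta$ of $\Gamma$.

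If $j<J$, extend $x$ by the flow and the jump given by
Proposition~\ref{prop:step}(b). The new state lies in $X$ by (P1). Since
$\tilde\delta^{1/n}=O(\delta^{\theta_{j+1}})$, \eqref{eq:ind} holds for $j+1$.
If $j=J$, finish $x$ with the flow given by Proposition~\ref{prop:step}(a). This
proves~\eqref{eq:time}. Finally, $x(t,j)=z(t-t_j)$, also on a prolongation, and
$z$ has uniformly bounded speed on $[0,\tau+2]$. So \eqref{eq:state} follows
from \eqref{eq:ind} and~\eqref{eq:gron}.\done
\end{pf}

\subsection{Dependence of the Optimal Cost}

Call $(x_0,T,J)$ \emph{regular} if $h(x_0,T,J)<\infty$ and every optimal
solution $x$ satisfies $\Theta(x(T,J))\neq\{0\}$ and, when $J\geq1$, $t_J<T$.
This condition concerns all optimal solutions, whereas the horizon condition
of~\cite[Corollary~14]{source} asks for one suitable solution through each
reachable point. The two agree when the maximal solution from $x_0$ is unique.

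\begin{thm}[H\"older Continuity of the Optimal Cost]
\label{thm:cost}
Let $\HS$ be piecewise affine and nominally inner well-posed, let $\J$ be
locally Lipschitz, and let $(x_0,T,J)$ be regular. There are $M,\nu>0$ such that
\begin{multline}
|h_\delta(\xi_1,T_1,J)-h(\xi_2,T_2,J)|\\
\leq M\big((\delta+|\xi_1-\xi_2|)^{\theta_J}+|T_1-T_2|\big)
\label{eq:cost}
\end{multline}
for all $\delta\in[0,\nu]$, all $\xi_1,\xi_2\in X$ within $\nu$ of $x_0$, and
all $T_1,T_2\geq0$ within $\nu$ of $T$.
\end{thm}

\begin{pf}
Put $h^*:=h(x_0,T,J)$. Call a solution $x'$ of $\HS^\delta$ with terminal time
$(T',J)$ \emph{$\mu$-good} if its cost is at most $h^*+\mu$ and each of
$\delta$, $|x'(0,0)-x_0|$, and $|T'-T|$ is at most $\mu$. For some
$\mu\in(0,1]$, every $\mu$-good solution satisfies:
\begin{enumerate}
\item[(i)] $t'_J\leq T-\mu$, if $J\geq1$;
\item[(ii)] $\mu\in\Theta(p)$ for all $p\in X$ within $\mu$ of $x'(T',J)$.
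\end{enumerate}
Otherwise, take counterexamples with $\mu_i\to0$. By (O), a subsequence has an
optimal solution $x$ as its limit. Regularity implies (i) for large $i$. So
there are $p_i\to x(T,J)$ in $X$ with $\mu_i\notin\Theta(p_i)$. This contradicts
(I1), because $\Theta(x(T,J))\neq\{0\}$.

Fix such a $\mu$, and let $\nu\leq\mu$ be small. Let $x'$ be a $\mu$-good
solution of $\HS^\delta$ from $\xi_1$ with terminal time $(T_1,J)$. Take
$d\in(0,3\nu]$ with $d\geq\delta+|\xi_1-\xi_2|$. Theorem~\ref{thm:track}, with
$d$ in place of $\delta$, gives a solution $x$ of $\HS$ from $\xi_2$. If $\nu$
is small enough, independently of $x'$, then (i), \eqref{eq:time}, and
\eqref{eq:state} give $t_J\leq T_2\leq t_{J+1}+\mu$ and place the terminal point
of $x$ within $\mu$ of $x'(T_1,J)$. By (ii), we can prolong or truncate $x$ so
that its terminal time is $(T_2,J)$. By~\eqref{eq:state} and the Lipschitz
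property of $\J$ on bounded sets,
\begin{multline}
h(\xi_2,T_2,J)\leq\J(\xi_1,(T_1,J),x'(T_1,J))\\
+M(d^{\theta_J}+|T_1-T_2|).
\label{eq:one}
\end{multline}

First use~\eqref{eq:one} with $x'$ optimal for $(x_0,T,J)$. After decreasing
$\nu$, this gives $h_\delta\leq h<h^*+\mu$ throughout the neighborhood. The
infimum defining $h_\delta(\xi_1,T_1,J)$ may therefore be restricted to
$\mu$-good solutions. Taking the infimum over $x'$ and $d$ in~\eqref{eq:one}
bounds $h(\xi_2,T_2,J)-h_\delta(\xi_1,T_1,J)$ as required. For the opposite
bound, use this one with $\delta=0$ and the indices exchanged, together with
$h_\delta\leq h$.\done
\end{pf}

\section{Remarks on Continuous Approximation at Arbitrary Horizons}
\label{sec:window}

If $(x_0,T,J)$ is not regular, arbitrarily close problems may be infeasible. The
remedy in~\cite[Theorem~17]{source} uses the window
$I_\varepsilon:=[\max\{0,T-\varepsilon\},T+\varepsilon]$. It provides a
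class-$\mathcal K$ function $\alpha$ such that
\begin{equation}
\reach(\xi,I_\varepsilon,J)\to\reach(x_0,T,J)
\label{eq:limit}
\end{equation}
as $\varepsilon\to0$ with $\xi\in X$ and $|\xi-x_0|\leq\alpha(\varepsilon)$. The
approximation of the optimal cost in~\cite[Theorem~18]{source} rests on this
limit. Theorem~\ref{thm:track} identifies an admissible $\alpha$.

\begin{thm}
\label{thm:window}
Let $\HS$ be piecewise affine and nominally inner well-posed. For any
$x_0\in X$, $T\geq0$, and $J\in\N$, there are $c,M,\varepsilon_0>0$ such that
\begin{align*}
\reach(x_0,T,J)&\subset\reach_\delta(\xi,I_\varepsilon,J)+M\varepsilon\B,\\
\reach_\delta(\xi,I_\varepsilon,J)&\subset
\reach(x_0,I_{2\varepsilon},J)+M\varepsilon\B
\end{align*}
whenever $\varepsilon\in(0,\varepsilon_0]$, $\xi\in X$, $\delta\geq0$, and
$\delta+|\xi-x_0|\leq c\,\varepsilon^{n^{J+1}}$. In particular, \eqref{eq:limit}
holds with $\alpha(\varepsilon)=c\,\varepsilon^{n^{J+1}}$.
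\end{thm}

\begin{pf}
Use Theorem~\ref{thm:track} with $K=x_0+\B$, $\tau=T+1$, and perturbation size
$d:=c\,\varepsilon^{n^{J+1}}$. Since
$d^{\theta_J}\leq d^{\theta_{J+1}}=c^{\theta_{J+1}}\varepsilon$, a small $c$
makes the terminal times differ by at most $\varepsilon$ and the terminal points
by $O(\varepsilon)$. Tracking the solutions of $\HS$ from $x_0$ by solutions
from $\xi$ gives the first inclusion. Tracking the solutions of $\HS^\delta$
from $\xi$ by solutions from $x_0$ gives the second. The first inclusion and (O)
imply~\eqref{eq:limit}.\done
\end{pf}

\section{Examples}
\label{sec:ex}

\subsection{A Cascade of Integrators}

The upper bounds allow an $n$-th root to be lost at every jump. The next system
loses it at every jump of a periodic solution, while remaining well-posed at
every point. For $n\geq2$, let
\begin{equation}
\begin{aligned}
C&=[0,1]^n,\qquad D=\{x\in C:\textstyle\min_kx_k=0\},\\
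f(x)&=-(1,\,2x_1,\,3x_2,\dots,nx_{n-1}),\\
G(x)&=(1,\dots,1,\,1-x_1/2).
\end{aligned}
\label{eq:cascade}
\end{equation}
Let $\J$ be the absolute value of the first coordinate of the terminal point,
and put $a_\eta:=(1,\dots,1,1-\eta)$.

\begin{thm}[Sharpness]
\label{thm:sharp}
System~\eqref{eq:cascade} is piecewise affine, outer well-posed, and nominally
inner well-posed. Its maximal solutions are unique and complete, and consecutive
jumps are at least $1-2^{-1/n}$ apart. Moreover, the following hold for every
$J\geq1$.
\begin{enumerate}
\item[(a)] For $\eta\in[0,1/2]$, the $J$-th jump times from $a_0$ and $a_\eta$
differ by at least $\eta^{\theta_J}/2$.
\item[(b)] For $T=J+1/2$, the triple $(a_0,T,J)$ is regular, and for all small
$\eta>0$,
\begin{align*}
h(a_0,T,J)-h(a_\eta,T,J)&\geq\eta^{\theta_J}/2,\\
h(a_0,T,J)-h_\eta(a_0,T,J)&\geq\eta^{\theta_J}/2.
\end{align*}
\item[(c)] For $x_0=a_0$ and $T=J+1$, every class-$\mathcal K$ function $\alpha$
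for which~\eqref{eq:limit} holds satisfies
$\alpha(\varepsilon)\leq(2\varepsilon)^{n^{J+1}}$ for all small $\varepsilon$.
\end{enumerate}
\end{thm}

\begin{pf}
Conditions (P1) and (P2) are immediate. From $C\setminus D$, all coordinates
decrease until the state reaches $D$, which takes at most one unit of time. No
flow is possible from $D$. Indeed, during a flow in $C$, a coordinate $x_k$ that
starts at zero is nonincreasing and nonnegative, so it vanishes identically.
Then so do $x_{k-1},\dots,x_1$, contradicting $\dot x_1=-1$. Since
$G(D)\subset C\setminus D$, maximal solutions are unique and complete, and
Proposition~\ref{prop:wp} applies.

Every jump lands at some $a_\eta$ with $\eta\in[0,1/2]$. With $s=1-t$,
\[
\phi(t,a_\eta)=(s,s^2,\dots,s^{n-1},s^n-\eta).
\]
This trajectory reaches $D$ at time $1-\eta^{1/n}\geq1-2^{-1/n}$, and the jump
leads to $a_{\eta^{1/n}/2}$. So the solution from $a_\eta$ has post-jump states
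$a_{\eta_j}$ and jump times $t_j$, where $\eta_0=\eta$ and
\[
\eta_{j+1}=\tfrac12\eta_j^{1/n},\qquad t_j=j-2(\eta_1+\dots+\eta_j).
\]
Since $4^{-1/n}\geq1/2$, induction gives
\[
\tfrac14\eta^{\theta_j}\leq\eta_j\leq\eta^{\theta_j}.
\]
This proves (a).

For $T=J+1/2$ and small $\eta\geq0$, we have $t_J<T<t_{J+1}$. Thus $(a_0,T,J)$
is regular, and
\[
h(a_\eta,T,J)=1-(T-t_J)=\tfrac12-2(\eta_1+\dots+\eta_J).
\]
The first inequality in (b) follows. At time $1-\eta^{1/n}$, the trajectory from
$a_0$ is at distance $\eta$ from the point at which the solution from $a_\eta$
jumps. A solution of $\HS^\eta$ from $a_0$ can therefore jump to $a_{\eta_1}$ at
that time, and then follow the solution from $a_\eta$. Hence
$h_\eta(a_0,T,J)\leq h(a_\eta,T,J)$, which gives the second inequality.

For (c), note that $\reach(a_0,J+1,J)=\{0\}$. If
$(2\varepsilon)^{n^{J+1}}<\eta\leq1/2$, then $t_{J+1}<J+1-\varepsilon$, so
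$\reach(a_\eta,I_\varepsilon,J)$ is empty. If the bound on $\alpha$ failed along
a sequence $\varepsilon\to0$, the choice $\eta=\alpha(\varepsilon)$ would
contradict~\eqref{eq:limit}.\done
\end{pf}

The loss is visible in small systems. For $n=3$, an initial error of
$2^{-81}<10^{-24}$ moves the fourth jump by at least a quarter of the period.

\subsection{A Curved Flow Set}

H\"older continuity can fail if the sets in (P1) are not polyhedral. Let
$\gamma$ be an increasing homeomorphism of $[0,1]$, and take
\begin{align*}
C&=\{x\in[0,1]^2:x_2\leq\gamma(x_1)\},& f&\equiv(-1,0),\\
D&=\{x\in C:x_2=\gamma(x_1)\},& G&\equiv(1,0).
\end{align*}
Solutions move left until they reach $D$, where they must jump. Maximal
solutions are thus unique and complete, and Proposition~\ref{prop:wp} applies.
From $(1,\eta)$, the first jump occurs at time $1-\gamma^{-1}(\eta)$. With
terminal cost $|x_1|$ and small $\eta\geq0$,
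\[
h((1,\eta),3/2,1)=1/2-\gamma^{-1}(\eta).
\]
The smooth choice $\gamma(s)=\exp(1-1/s)$ gives
$\gamma^{-1}(\eta)=1/(1+\ln(1/\eta))$, which has no H\"older exponent at zero.

\subsection{A Relay Oscillator}

Nor can (P2) be replaced by the requirement that the graph of $F$ be a finite
union of polyhedra. For the state $(p,q,y)$, let $D=\varnothing$ and
\begin{gather*}
C=\{0\leq y\leq|p|+|q|\},\\
F(p,q,y)=(-\Sgn q)\times\Sgn p\times\chi(p,q,y).
\end{gather*}
Here $\Sgn$ is the sign function with $\Sgn0=[-1,1]$. The map $\chi$ equals
$\{1\}$ on the open cone $\{0<p<y<q\}$, $[0,1]$ on its boundary, and $\{0\}$
elsewhere. Both $C$ and the graph of $F$ are finite unions of polyhedra, and $F$
is bounded and outer semicontinuous with nonempty convex values.

Along a solution, $\frac{d}{dt}|p|=\dot p\dot q=-\frac{d}{dt}|q|$ almost
everywhere, so $a:=|p|+|q|$ is constant. If $a=0$, the solution stays at the
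origin. If $a>0$, then $(p,q)$ travels around the square $|p|+|q|=a$ with period
$4a$, and $y$ can change only in the first quadrant.

Parametrize a passage through this quadrant by $(p,q)=(a-t,t)$, $t\in[0,a]$. The
coordinate $y$ is constant until $p\leq y\leq q$ first holds. These inequalities
then persist, because $y-p$ is strictly increasing and $q-y$ is nondecreasing.
For the rest of the passage, $q-y$ is locally constant wherever it is positive.
It is therefore constant, and $\dot y=1$. Thus $y$ is uniquely determined and
stays in $[0,a]$, and a full passage maps $y$ to $\min\{2y,a\}$. Maximal
solutions are unique and complete, so Proposition~\ref{prop:wp} applies.

Take $(T,J)=(1,0)$, terminal cost $|y|$, and $a=1/(4k)$ for an integer $k\geq1$.
The optimal costs from $(a,0,0)$ and $(a,0,2^{-k}a)$ are $0$ and $1/(4k)$. These
initial conditions are less than $2^{-k}$ apart. So $h(\cdot,1,0)$, although
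continuous, is not H\"older continuous with any exponent on any neighborhood of
the origin.

\section{Conclusion}

For piecewise affine hybrid systems in $\R^n$, nominal inner well-posedness at
every point implies a rate. The sharp H\"older exponent of the optimal cost at
regular horizons with $J$ jumps is $n^{-J}$, and the sharp order of the error
tolerated by a time window of radius $\varepsilon$ is $\varepsilon^{n^{J+1}}$.
Both are attained by an affine system on a cube with unique solutions and a
dwell time. An error analysis with an exponent independent of the number of
jumps must therefore assume more than these properties. We leave open whether
the same exponents hold when inner well-posedness is assumed only at the initial
condition.

\appendix

\section{Proof of Lemma~\ref{lem:deriv}}
\label{app}

We first prove the following statement by induction on $N\geq1$.
\begin{enumerate}
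\item[($S_N$)] For each finite set of affine functions, there is $c>0$ such that
every trajectory $z:I\to K$ on a compact interval of length $r\in(0,1]$ has a
compact subinterval $I'$, of length at least $cr$, on which each $g$ in the set
satisfies
\begin{equation}
\max_{I'}|g\circ z|\leq2\min_{I'}|g\circ z|+r^N.
\label{eq:flat}
\end{equation}
\end{enumerate}
Inequality~\eqref{eq:flat} passes to subintervals. We can therefore treat the
functions one after another, and it suffices to consider a single $g$. Put
$u:=g\circ z$. Statement ($S_1$) holds because $|\dot u|$ is bounded in terms of
$g$, $f$, and $K$.

Assume ($S_N$), and apply it to $L_1g,\dots,L_\ell g$ to obtain an interval
$I_1$. On $I_1$, each function $|L_\sigma g\circ z|+r^N$ takes values in an
interval $[a_\sigma,2a_\sigma]$ with $a_\sigma>0$. The function $\dot u$ is
continuous and equals one of the $L_\sigma g\circ z$ at each time. So the range
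of $\log_2(|\dot u|+r^N)$ on $I_1$ is an interval covered by $\ell$ intervals of
length one. With $\mu:=\min_{I_1}|\dot u|$, this gives
\begin{equation}
\max_{I_1}|\dot u|\leq2^\ell(\mu+r^N).
\label{eq:speed}
\end{equation}
On any $I'\subset I_1$ of length $2^{-\ell-3}|I_1|$, the oscillation of $u$ is
therefore at most $\max\{\mu,r^N\}|I_1|/4$. If $\mu\leq r^N$, this is at most
$r^{N+1}$. If $\mu>r^N$, then $u$ is monotone, and its values on the first and
last quarters of $I_1$ differ by at least $\mu|I_1|/2$. Hence
$|u|\geq\mu|I_1|/4$ throughout one of these quarters. Placing $I'$ there makes
the oscillation at most $\min_{I'}|u|$. In both cases, ($S_{N+1}$) follows.

Now apply ($S_{n+1}$) to all $g\in\mathcal A$ and all $L_\sigma g$, obtaining an
interval $I_1$ with $|I_1|\geq cr$. For each $g\in\mathcal A$,
inequality~\eqref{eq:speed} holds with $N=n+1$. By the mean value theorem
and~\eqref{eq:flat},
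\[
c\,r\mu\leq2\max_{I_1}|u|\leq4\min_{I_1}|u|+2r^{n+1}.
\]
Together these give $r|\dot u(t)|\leq b(|u(t)|+r^{n+1})$ for every $t\in I_1$
and $g\in\mathcal A$, with $b=2^\ell(1+4/c)$.\done

\end{document}
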